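# The critical stepsize exponent of the cyclic coordinate-update algorithm for semialgebraic nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic coordinate-update algorithm with nonsummable stepsizes $\alpha_k\in(0,1]$ for a nonexpansive mapping that has a fixed point. We prove that the condition $\alpha_k=O(k^{-\tau})$ guarantees convergence for all semialgebraic mappings if and only if $\tau>1/5$. The known sufficient condition is $\tau>1/3$. The new exponent comes from an estimate for perturbed trajectories that involves no Łojasiewicz exponent. We also prove that, for finite compositions of proximal mappings and convex gradient steps on a Hilbert space, the algorithm converges weakly whenever $\sum\alpha_k^p<\infty$ for some finite $p$. A question of Peng and Xu therefore has a positive answer for such compositions and a negative answer for semialgebraic mappings.

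*Key words and phrases.* Nonexpansive mapping, cyclic coordinate-update, semialgebraic mapping, stepsize, proximal mapping.

## 1. Introduction

Let $H=H_1\times\cdots\times H_m$ be a real Hilbert space and let $T:H\to H$ be nonexpansive. We are interested in the equation
$$Sx=0,\qquad S=I-T,\tag{1.1}$$
whose solution set $\operatorname{zer}(S)$ is assumed to be nonempty throughout. The cyclic coordinate-update algorithm (CCA) of Chow, Wu and Yin [6] makes, in its $k$th sweep, a Krasnoselskii–Mann step of size $\alpha_k\in(0,1]$ in each block in turn. We always require
$$\sum_{k=1}^\infty\alpha_k=\infty.\tag{$\alpha1$}$$

When the blocks are drawn independently at random, a constant stepsize in $(0,1)$ gives almost sure weak convergence [7]. For CCA, weak convergence was obtained in [6] with $\alpha_k=k^{-1/2}$, and that result was extended as follows.

**Theorem 1.1** ([12, Theorem 3.3]). *If $(\alpha1)$ holds and $\sum\alpha_k^3<\infty$, then the iterates of CCA converge weakly to a point of $\operatorname{zer}(S)$.*

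This allows $\alpha_k=k^{-\tau}$ for $1/3<\tau\le1$. Peng and Xu asked [12, Remark 3.2] whether the exponent $3$ can be replaced by an arbitrarily large $p$, which would allow every $\tau\in(0,1]$.

Our purpose is to answer this question for two classes of mappings that are central in applications.

- $T$ is *semialgebraic* if $H=\mathbb R^n$ and the graph of $T$ is a finite union of sets defined by polynomial equations and inequalities. The Douglas–Rachford and primal-dual operators of linear, second-order cone and semidefinite programs are of this kind. So are those of the $\ell_1$ and total variation problems in [6].
- $T$ is a *proximal-gradient composition* if $T=(I-\nabla f_M)\cdots(I-\nabla f_1)$, where each $f_i:H\to\mathbb R$ is convex and $\nabla f_i$ is $L_i$-Lipschitzian with $L_i<2$. Proximal mappings and projections are admissible factors, since they are gradient steps for Moreau envelopes. Here $H$ may have infinite dimension.

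For proximal-gradient compositions we show that every finite $p$ works. For semialgebraic mappings a new threshold appears. CCA converges if $\alpha_k=O(k^{-\tau})$ with $\tau>1/5$, while in $\mathbb R^6$ it can diverge with nonincreasing stepsizes of order $k^{-1/5}$. Thus, for semialgebraic mappings and nonincreasing stepsizes, every $p<5$ works and no $p>5$ does. These results are Theorem 3.5, Corollary 3.6 and Theorem 4.2.

Semialgebraicity usually enters through Łojasiewicz-type inequalities, as in the work of Borwein, Li and Tam [5] on averaged iterations and of Bolte, Le, Moulines and Pauwels [4] on inexact subgradient methods. The resulting exponents depend on the problem. We prove instead that, for semialgebraic $T$, every Lipschitz curve satisfies
$$\int_0^t\|Sx\|\le C\,t^{1/4}(\log t)^K\Big(\|x(0)-z\|+\int_0^t\|x'+Sx\|\Big)\tag{1.2}$$
for $t\ge2$ and $z\in\operatorname{zer}(S)$. The power $1/4$ is the same for all such $T$. The standard energy estimate, which underlies Theorem 1.1, gives the factor $t^{1/2}$.

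## 2. Preliminaries

Nonexpansiveness of $T$ is equivalent to
$$\langle Sx-Sy,x-y\rangle\ge\tfrac12\|Sx-Sy\|^2,\qquad x,y\in H.\tag{2.1}$$
In particular, $S$ is monotone and 2-Lipschitzian. The first lemma combines Opial's lemma with the demiclosedness principle.

**Lemma 2.1** (cf. [11]). *If $\|Sx^k\|\to0$ and $\lim\|x^k-z\|$ exists for every $z\in\operatorname{zer}(S)$, then $(x^k)$ converges weakly to a point of $\operatorname{zer}(S)$.*

We use the following facts about semialgebraic sets.

**Lemma 2.2** ([3, 9]).

(a) *A set defined by a first-order formula from semialgebraic sets is semialgebraic. By Carathéodory's theorem, this applies to convex hulls.*

(b) *A semialgebraic family of nonempty sets has a semialgebraic selection.*

(c) *If $f:(0,1)\to\mathbb R^d$ is semialgebraic, then for some integer $l\ge1$ the function $f(s^l)$ agrees, for small $s>0$, with a function meromorphic at $0$.*

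By (c), a semialgebraic function $f(\lambda)$ grows at most polynomially as $\lambda\to\infty$, and $f=O(\lambda)$ implies $f'=O(1)$.

**Lemma 2.3** ([1, Theorem A]). *A semialgebraic nonexpansive mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a semialgebraic nonexpansive extension to $\mathbb R^n$.*

### 2.1. The algorithm and its interpolation

Let $\Pi_i$ be the $i$th coordinate projection and put $S_i=\Pi_iS$. The inner product may be any one for which the $\Pi_i$ are bounded, which includes the primal-dual metrics of [6]. Given $x^1\in H$, CCA is
$$x^{k+1}=(I-\alpha_kS_{\pi_k(m)})\cdots(I-\alpha_kS_{\pi_k(1)})x^k,\qquad k\ge1,\tag{2.2}$$
where the $\pi_k$ are arbitrary permutations of $\{1,\dots,m\}$. Set $t_1=0$ and $t_{k+1}=t_k+\alpha_k$, and let $x(\cdot)$ be the piecewise affine curve with $x(t_k)=x^k$. The next lemma is a version of [6, Lemma 3.1].

**Lemma 2.4.** *There is $c>0$ such that, whenever $\alpha_k\le1/c$ and $t_k<t<t_{k+1}$,*
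$$\|Sx^k\|\le2\|Sx(t)\|,\qquad\|x'(t)+Sx(t)\|\le c\,\alpha_k\|Sx(t)\|.$$

*Proof.* Let $L=\max\|\Pi_i\|$, and let $d_j$ be the distance from $x^k$ after $j$ block updates. Then
$$d_j\le d_{j-1}+\alpha_kL(\|Sx^k\|+2d_{j-1}),$$
so $d_j\le c_0\alpha_k\|Sx^k\|$ with $c_0=mL(1+2L)^m$. Hence
$$\|x'(t)+Sx^k\|\le2mLc_0\alpha_k\|Sx^k\|,\qquad\|Sx(t)-Sx^k\|\le2c_0\alpha_k\|Sx^k\|.$$
Take $c=4(mL+1)c_0$. ∎

Finally, let $x,y$ be any Lipschitz curves, with errors $e_x=x'+Sx$ and $e_y=y'+Sy$. Differentiation gives, almost everywhere,
$$\|x-y\|'+\frac{\langle Sx-Sy,x-y\rangle}{\|x-y\|}\le\|e_x\|+\|e_y\|.\tag{2.3}$$
The quotient is nonnegative, and is read as $0$ where $x=y$.

## 3. Improvements of [12, Theorem 3.3]

We first show that a curve whose residual is much larger than its error must contain weakly damped oscillations (Lemma 3.1). Proximal-gradient compositions admit no such oscillations (Lemma 3.2), and semialgebraic mappings admit only small ones (Lemma 3.3). After a translation, we assume that $S0=0$.

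### 3.1. Oscillations of a perturbed trajectory

Let $x:[0,t]\to H$ be any Lipschitz curve, and suppose that
$$R:=\|x(0)\|+\int_0^t\|x'+Sx\|>0.$$
By (2.3), $\|x\|\le R$. Join $x(t)$ to $x(0)$ by a segment traversed in unit time, and extend the curve with period $\ell=t+1$. Write $v=Sx$ and $e=x'+v$, and let $\oint$ denote integration over one period. Then
$$\|x\|\le R,\qquad\|v\|\le2R,\qquad\oint\|e\|\le5R.\tag{3.1}$$
For an integer $N\ge1$ put
$$J=N+7,\qquad\sigma=2^{-N}R,\qquad r=r_N=\oint(\|v\|-\sigma)_+.$$

Let $U$ be uniformly distributed on $[-1,1]$, and let
$$g_1(u)=2(1-2|u|)_+-(1-|u|),\qquad g_2=g_1'/3.$$
Then $|g_i|\le1$, $\mathbb Eg_i(U)=0$ and $g_1(\pm1)=0$. Given a scale $h>0$ and a time $s$, set $X=x(s+hU)$, $V=SX$, and
$$u_i=\mathbb E[g_i(U)X],\quad w_i=\mathbb E[g_i(U)V],\quad W=\|w_1\|,\quad q=\mathbb E\langle V-\tilde V,X-\tilde X\rangle.\tag{3.2}$$
A tilde indicates that $U$ has been replaced by an independent copy $\tilde U$.

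**Lemma 3.1.** *If $r\ge480JR$, there are $h>0$ and a measurable set $G\subset[0,\ell]$ such that $\int_GW\ge r/(8J)$ and, at every $s\in G$,*
$$W\ge\frac{\sigma}{4J},\qquad\mathbb E\|V\|\le21JW,\qquad\|u_i\|\le42JhW,\tag{3.3}$$
$$\langle w_1,u_2\rangle\ge\frac{hW^2}{6},\qquad q\le10080\,J^2\,\frac Rr\,hW^2.\tag{3.4}$$

*Proof.* Put $f=(\|v\|-\sigma)_+$, and let $A_h$ denote averaging over $[s-h,s+h]$. Let
$$\psi_h(u)=h^{-1}(1-|u|/h)_+,\qquad h_j=2^{j-4}\quad(0\le j\le J).$$
Since $S$ is 2-Lipschitzian and $\|x'\|\le\sigma+f+\|e\|$,
$$\|v-\psi_{h_0}*v\|\le4h_0A_{h_0}\|x'\|\le\frac\sigma4+\frac14A_{h_0}(f+\|e\|).$$
Since $v=e-x'$ and $\int|\psi_h'|=2/h$,
$$\|\psi_{h_J}*v\|\le\psi_{h_J}*\|e\|+\frac\sigma4.$$
Moreover, $\|\psi_{h_{j-1}}*v-\psi_{h_j}*v\|=2W_j$, where $W_j$ is $W$ at scale $h_j$. We telescope and note that the terms with $W_j<\sigma/(4J)$ contribute at most $\sigma/2$. This gives
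$$f\le\frac14A_{h_0}(f+\|e\|)+\psi_{h_J}*\|e\|+2\sum_{j=1}^JW_j\mathbf 1_{\{W_j\ge\sigma/(4J)\}}.$$
The first two terms on the right have total integral at most $r/4+25R/4\le r/2$. Hence, at some scale $h=h_j$,
$$\oint W\mathbf 1_{\{W\ge\sigma/(4J)\}}\ge\frac r{4J}.\tag{3.5}$$

At this scale define
$$\nu(s)=\mathbb E\frac{\langle V-\tilde V,X-\tilde X\rangle}{\|X-\tilde X\|}.$$
Apply (2.3) to two translates of the periodic curve $x$, integrate over a period, and average over the translations. We get $\oint\nu\le10R$, and so $\oint(\nu+A_h\|e\|)\le15R$. Let $G$ be the set where
$$W\ge\frac\sigma{4J},\qquad A_hf\le16JW,\qquad\nu+A_h\|e\|\le240J\frac RrW.$$
Each of the last two conditions removes at most $r/(16J)$ from the integral in (3.5). Thus $\int_GW\ge r/(8J)$.

On $G$ we have $A_h\|e\|\le W/2$, and hence $A_h(\|v\|+\|e\|)\le21JW$. Therefore $x([s-h,s+h])$ has diameter at most $42JhW$. This proves (3.3). It also gives $q\le42JhW\nu$, and so the bound on $q$. Integration by parts yields
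$$u_2=\frac h3\big(w_1-\mathbb E[g_1(U)e(s+hU)]\big),$$
whence $\langle w_1,u_2\rangle\ge hW^2/6$. ∎

### 3.2. Two restrictions on oscillations

The next lemma is a form of angle-boundedness [2]. For products of linear projections, a related property of the numerical range appears in [8].

**Lemma 3.2.** *If $T$ is a proximal-gradient composition, then the quantities (3.2) satisfy*
$$\langle w_1,u_2\rangle\le\frac{Mq}{2-\max_iL_i}.$$

*Proof.* Write $\operatorname{cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$ and $\operatorname{var}X=\operatorname{cov}(X,X)$. Put
$$X_0=X,\quad V_i=\nabla f_i(X_{i-1}),\quad X_i=X_{i-1}-V_i,\quad c_i=\operatorname{cov}(X_{i-1},V_i).$$
The Baillon–Haddad theorem [2] says that $\nabla f_i$ is $1/L_i$-cocoercive, so $\operatorname{var}V_i\le L_ic_i$. Consequently,
$$\sum_i(2-L_i)c_i\le\operatorname{var}X_0-\operatorname{var}X_M\le2\operatorname{cov}(X,V)=q.$$
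By convexity,
$$D_i=f_i(\tilde X_{i-1})-f_i(X_{i-1})-\langle V_i,\tilde X_{i-1}-X_{i-1}\rangle$$
is nonnegative, and $\mathbb ED_i=c_i$. Since $g_1,g_2$ have mean zero,
$$\langle\mathbb E[g_1V_i],\mathbb E[g_2X_{i-1}]\rangle=-\mathbb E[g_1(U)g_2(\tilde U)D_i]\le c_i.$$
Also,
$$\langle\mathbb E[g_1V_i],\mathbb E[g_2V_j]\rangle\le(\operatorname{var}V_i\operatorname{var}V_j)^{1/2}\le c_i+c_j.$$
Now $V=\sum_iV_i$ and $X=X_{i-1}+\sum_{j<i}V_j$. Hence $\langle w_1,u_2\rangle\le M\sum_ic_i$. ∎

For semialgebraic $T$ we work with the semialgebraic set
$$\mathcal C=\operatorname{conv}\{(x,Sx,\langle x,Sx\rangle):x\in\mathbb R^n\}\subset\mathbb R^{2n+1}.$$
This lifting is familiar from the convex representation of monotone operators [10]. For $a=(x,v,\xi)$ and $a'=(x',v',\xi')$ define
$$[a,a']=\xi+\xi'-\langle x,v'\rangle-\langle x',v\rangle.$$
The bracket is affine in each argument, and
$$[a,a']=\tfrac12[a,a]+\tfrac12[a',a']+\langle x-x',v-v'\rangle.\tag{3.6}$$
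By (2.1) and Jensen's inequality,
$$[a,a']\ge\tfrac12\|v-v'\|^2\ge0,\qquad a,a'\in\mathcal C.\tag{3.7}$$

The following lemma is the main step. The idea is that, along a semialgebraic family of ever slower oscillations, the frequency varies as a power of the parameter. Monotonicity between neighbouring members of the family then limits their amplitude.

**Lemma 3.3.** *Let $T$ be semialgebraic. There are $C,K>0$ with the following property. Let $a,a'\in\mathcal C$, $\varphi\in(0,1]$, $R,\delta,\rho,h>0$ and $\Gamma\ge1$, and let $d_i=(u_i,w_i,\xi_i)$ for $i=1,2$. Suppose that*

(i) *$\bar a=\varphi a+(1-\varphi)a'=(\bar x,\bar v,\bar\xi)$ satisfies $\|\bar x\|\le R$, $\|\bar v\|\le\delta$ and $\bar\xi\le R\delta$;*

(ii) *$a\pm d_i\in\mathcal C$, $\|w_i\|\le\rho$ and $\|u_i\|\le h\rho$ for $i=1,2$;*

(iii) *$\langle w_1,u_2\rangle\ge h\rho^2/\Gamma$.*

*Then $\varphi^2h^2\rho^4\le C\,\Gamma^KR\delta\,[a,a]$.*

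*Proof.* Put $q=[a,a]$, $\Omega=h\rho^2$ and $\Lambda=R\delta/\varphi^2$. Since $a$ is the midpoint of $a\pm d_1$, (3.7), (ii) and (iii) give
$$q\ge\tfrac12[a+d_1,a-d_1]\ge\|w_1\|^2\ge\rho^2/\Gamma^2>0.\tag{3.8}$$
Let $\Theta(\Gamma)$ be the supremum of $\Omega^2/(q\Lambda)$ over all data satisfying (i)–(iii), or $0$ if there are none. If $\Theta$ is finite everywhere, it is a nondecreasing semialgebraic function, and so $\Theta(\Gamma)\le C\Gamma^K$. It therefore suffices to prove finiteness.

Suppose that $\Theta(\Gamma)=\infty$ for some $\Gamma$. By Lemma 2.2, there are data depending on a small parameter $s>0$, meromorphic at $s=0$, that satisfy (i)–(iii) with this $\Gamma$ and
$$\frac{\Omega^2}{q\Lambda}\to\infty\qquad(s\to0).\tag{3.9}$$
We compare the data at $s$ and at $\lambda s$, where $1\le\lambda\le2$. An omitted argument is always $s$. Each positive scalar quantity has comparable values at these two parameters, uniformly in $\lambda$. By (3.7) and (i),
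$$0\le\varphi(\lambda s)\varphi(s)[a(\lambda s),a(s)]\le[\bar a(\lambda s),\bar a(s)]=O(R\delta).$$
Thus
$$0\le[a(\lambda s),a(s)]=O(\Lambda).\tag{3.10}$$
In particular $q=O(\Lambda)$. Now (3.9) gives $q=o(\Omega)$, and then (3.8) gives $h\to\infty$. Hence $\rho$ and $h$ are asymptotic to positive multiples of $s^\beta$ and $s^{-\gamma}$, respectively, with $\gamma>0$.

Write $a=(x,v,\xi)$, and consider
$$\Lambda(s)^{-1}\langle x(\lambda s)-x(s),v(\lambda s)-v(s)\rangle.$$
After multiplication by a power of $s$, this function of $(\lambda,s)$ is analytic near $[1,2]\times\{0\}$. By (3.6) and (3.10), it is bounded for $1\le\lambda\le2$ and small $s>0$. Its coefficients at negative powers of $s$ therefore vanish, so it is itself analytic. It vanishes to second order on $\lambda=1$. Using (3.6) again, we improve (3.10) to
$$[a(\lambda s),a(s)]\le C_1\big(q+(\lambda-1)^2\Lambda\big).\tag{3.11}$$

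Next put
$$\Phi(\lambda,s)=\langle w_1(\lambda s),u_2(s)\rangle+\langle u_1(\lambda s),w_2(s)\rangle.$$
For $\epsilon=\pm1$, the two nonnegative numbers
$$[(a+d_1)(\lambda s),(a+\epsilon d_2)(s)],\qquad[(a-d_1)(\lambda s),(a-\epsilon d_2)(s)]$$
have mean $[a(\lambda s),a(s)]-\epsilon\Phi(\lambda,s)$. Consequently,
$$|\Phi(\lambda,s)|\le[a(\lambda s),a(s)].\tag{3.12}$$
By (ii), $\Phi/\Omega$ is analytic near $[1,2]\times\{0\}$. Its value at $s=0$ is $B\lambda^\beta+A\lambda^{\beta-\gamma}$, where
$$B=\lim_{s\to0}\frac{\langle w_1,u_2\rangle}{\Omega}\ge\frac1\Gamma,\qquad A=\lim_{s\to0}\frac{\langle u_1,w_2\rangle}{\Omega}.$$
Since $|\Phi(1,s)|\le q=o(\Omega)$, we have $A=-B$. The $\lambda$-derivative of $\Phi/\Omega$ at $(1,0)$ is therefore $B\gamma>0$. For small $s$ and $\lambda-1$, it follows that
$$\tfrac12B\gamma(\lambda-1)\Omega\le\Phi(\lambda,s)-\Phi(1,s).$$
Together with (3.11) and (3.12), this gives
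$$(\lambda-1)\Omega\le C_2\big(q+(\lambda-1)^2\Lambda\big).$$
We may take $\lambda-1=2C_2q/\Omega$, since this tends to zero. The result is $\Omega^2\le4C_2^2q\Lambda$, which contradicts (3.9). ∎

### 3.3. Residual estimates and convergence

**Theorem 3.4.** *Fix $z\in\operatorname{zer}(S)$. For a Lipschitz curve $x:[0,t]\to H$, put $R=\|x(0)-z\|+\int_0^t\|x'+Sx\|$.*

(a) *If $T$ is semialgebraic, then (1.2) holds for $t\ge2$. Moreover, for every $b>3/2$ and every $t$,*
$$\int_0^t\|Sx\|^b\le C_bR^b.\tag{3.13}$$

(b) *If $T$ is a proximal-gradient composition, then (3.13) holds for every $b>1$.*

*The constants are independent of the curve and of $t$.*

*Proof.* We may assume $z=0$ and $R>0$, and we use the notation of Section 3.1. Write $A\lesssim B$ for $A\le CJ^KB$, with $C,K$ independent of the curve, $t$ and $N$. Splitting the period into the sets where $2^{1-N}R<\|v\|\le2^{2-N}R$ gives
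$$\oint\|v\|^b\le2\sum_{N\ge1}(2^{2-N}R)^{b-1}r_N.\tag{3.14}$$
The bounds on $r=r_N$ proved below are trivial if $r<480JR$. We may therefore take $h$ and $G$ from Lemma 3.1.

In case (b), Lemma 3.2 and (3.4), applied at any point of $G$, give $r\lesssim R$. Thus (3.13) follows from (3.14) for all $b>1$.

In case (a), define
$$a(s)=\mathbb E(X,V,\langle X,V\rangle),\qquad d_i(s)=\mathbb E[g_i(U)(X,V,\langle X,V\rangle)].$$
In finite dimensions, the mean of a bounded random vector lies in the convex hull of its range. Since $1\pm g_i(U)$ is nonnegative with mean one, the points $a$ and $a\pm d_i$ belong to $\mathcal C$. Also $[a,a]=q$.

For $s\in G$, conditions (ii) and (iii) of Lemma 3.3 hold with $\rho=21JW$, $\Gamma=5292J^2$, and $2h$ in place of $h$. Whenever (i) holds as well, that lemma and (3.4) give
$$\varphi^2h^2W^4\lesssim R\delta q\lesssim R\delta\,\frac Rr\,hW^2.$$
By (3.8) we have $q\ge W^2$, so (3.4) also gives $1/h\lesssim R/r$. We conclude that
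$$\varphi^2W^2\lesssim\delta R^3/r^2.\tag{3.15}$$
We apply this twice.

First take any $s\in G$, with $\varphi=1$ and $\delta=21JW$. Condition (i) follows from (3.1) and (3.3). Hence $2^{-N}R\lesssim W\lesssim R^3/r^2$, so $r\lesssim2^{N/2}R$. By (3.14), this proves (3.13) for $b>3/2$.

Next take
$$\bar a=\frac1\ell\oint a(s)\,ds=\frac1\ell\oint(x,v,\langle x,v\rangle).$$
Periodicity gives $\oint v=\oint e$ and $\oint\langle x,v\rangle=\oint\langle x,e\rangle$. Thus $\bar a$ satisfies the bounds in (i) with $\delta=5R/\ell$.

By Carathéodory's theorem, the mean over a period of $(a,W\mathbf 1_G)\in\mathbb R^{2n+2}$ is a convex combination of $2n+3$ of its values. One of these values, taken at some $s\in G$ and carrying some weight $\varphi$, satisfies
$$\varphi W(s)\ge\frac{r}{8(2n+3)J\ell}.$$
The remaining terms give $\bar a=\varphi a(s)+(1-\varphi)a'$ with $a'\in\mathcal C$. Now (3.15) yields $r^2/\ell^2\lesssim R^4/(\ell r^2)$, that is, $r\lesssim\ell^{1/4}R$.

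Choose $N$ with $t\le2^N<2t$. Then $\int_0^t\|v\|\le R+r$ and $J=O(\log t)$, which proves (1.2). ∎

We can now prove the convergence theorem.

**Theorem 3.5.** *Let $T$ be nonexpansive with $\operatorname{zer}(S)\ne\emptyset$, and let $\alpha_k\in(0,1]$ satisfy $(\alpha1)$. Assume one of the following.*

(a) *$T$ is semialgebraic, and for some $\tau>1/5$ and $p<4$,*
$$\sum_{k:\ \alpha_k>k^{-\tau}}\alpha_k^p<\infty.$$

(b) *$T$ is a proximal-gradient composition, and $\sum_k\alpha_k^p<\infty$ for some finite $p$.*

*Then, for every starting point and all permutations $\pi_k$, the sequence (2.2) converges weakly to a point of $\operatorname{zer}(S)$. In case (a) it converges in norm.*

*Proof.* We may assume $p>2$, and in case (a) also $\tau\le1/4$. Theorem 3.4 then gives (3.13) with $b=(p-1)/(p-2)$.

Let $x(\cdot)$ be the interpolation of Section 2.1, let $e=x'+Sx$, and let $\alpha(t)=\alpha_k$ on $[t_k,t_{k+1})$. Since $\alpha_k\to0$, Lemma 2.4 gives $\|e\|\le c\alpha\|Sx\|$ for almost all large $t$.

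Write $\alpha=\alpha^\flat+\alpha^\sharp$. In case (a), $\alpha^\flat$ consists of the steps with $\alpha_k\le k^{-\tau}$. In case (b), put $\alpha^\flat=0$. In both cases,
$$\int_0^\infty(\alpha^\sharp)^{p-1}<\infty.$$
In case (a), Hölder's inequality gives $t_{k+1}=O(k^{1-\tau}+k^{1-1/p})=O(k^{1-\tau})$. Hence
$$\alpha^\flat(t)=O(t^{-1/4-\varepsilon}),\qquad\varepsilon=\frac\tau{1-\tau}-\frac14>0.$$

Fix $z\in\operatorname{zer}(S)$. For large integers $i<j$ put
$$R_{ij}=\|x(2^i)-z\|+\int_{2^i}^{2^j}\|e\|.$$
By (2.3), the quantity $R$ of Theorem 3.4 is at most $R_{ij}$ on every subinterval of $[2^i,2^j]$. We estimate $\int\alpha^\flat\|Sx\|$ by applying (1.2) on each $[2^l,2^{l+1}]$. We estimate $\int\alpha^\sharp\|Sx\|$ by Hölder's inequality and (3.13). This gives
$$\int_{2^i}^{2^j}\|e\|\le C\Big[\sum_{l\ge i}l^K2^{-\varepsilon l}+\Big(\int_{2^i}^\infty(\alpha^\sharp)^{p-1}\Big)^{1/(p-1)}\Big]R_{ij},$$
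where the sum is absent in case (b).

Fix $i$ so large that the coefficient of $R_{ij}$ is at most $1/2$. Then $\int_{2^i}^{2^j}\|e\|\le\|x(2^i)-z\|$ for all $j$, and so $\int_0^\infty\|e\|<\infty$.

By (2.3), $\lim_{t\to\infty}\|x(t)-z\|$ now exists for every $z\in\operatorname{zer}(S)$. In particular $x$, $Sx$ and $x'$ are bounded. The function $\|Sx(t)\|$ is thus Lipschitzian, and it belongs to $L^b(0,\infty)$ by (3.13). It therefore tends to zero, and Lemma 2.1 applies. ∎

**Corollary 3.6.** *Let $T$ be semialgebraic and nonexpansive with $\operatorname{zer}(S)\ne\emptyset$, and let $\alpha_k\in(0,1]$ satisfy $(\alpha1)$. Then CCA converges to a point of $\operatorname{zer}(S)$ in each of the following cases:*

(i) *$\alpha_k=O(k^{-\tau})$ for some $\tau>1/5$;*

(ii) *$(\alpha_k)$ is nonincreasing and $\sum\alpha_k^p<\infty$ for some $p<5$;*

(iii) *$\sum\alpha_k^p<\infty$ for some $p<4$.*

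*If $\alpha_k=k^{-\tau}$ with $1/5<\tau<1$, then also*
$$\min_{j\le k}\|Sx^j\|=O\big(k^{-3(1-\tau)/4}(\log k)^K\big).$$

*Proof.* In case (i), the sum in Theorem 3.5(a) has finitely many terms after a slight decrease of $\tau$. In case (ii), $\alpha_k=O(k^{-1/p})$, so (i) applies. Case (iii) is immediate.

For the rate, the integrability of $e$, Lemma 2.4 and (1.2) give
$$\sum_{j\le k}\alpha_j\|Sx^j\|=O\big(t_{k+1}^{1/4}(\log k)^K\big).$$
Divide by $t_{k+1}$, which has order $k^{1-\tau}$. ∎

**Remark 3.7.** The exponent in this rate approaches $3/5$ as $\tau\downarrow1/5$. For general nonexpansive mappings, [6, Corollary 3.5] gives the exponent $1/4$, and [12, (3.21)] gives exponents below $1/3$.

## 4. Sharpness of the exponent 1/5

In this section $m=2$, $H_1=H_2=\mathbb R\times\mathbb C$, and $H=\mathbb R^6$ has its Euclidean norm. The first block is always updated first. Put $\kappa=1/100$. We prescribe a family of sweeps along a spiral and show that they come from a nonexpansive mapping.

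**Lemma 4.1.** *Let $\lambda\mapsto\lambda_+$ be a semialgebraic function such that $0\le\lambda_+^5-\lambda^5\le\kappa^4$ for large $\lambda$. Then there are $\lambda_0\ge1$, a semialgebraic nonexpansive $T:\mathbb R^6\to\mathbb R^6$ with $T0=0$, and points $P(\eta)$, indexed by $\eta\in\mathbb C$ with $|\eta|\ge\lambda_0$, such that*

(i) *$\|P(\eta)\|\ge|\eta|$ and $\|SP(\eta)\|\ge|\eta|$;*

(ii) *if $|\eta|=\lambda$, one sweep with stepsize $1/\lambda$ maps $P(\eta)$ to a point $P(\tilde\eta)$ with $|\tilde\eta|=\lambda_+$.*

*Proof.* **Step 1: construction.** For $\eta=\lambda\omega$ with $|\omega|=1$ and $\lambda$ large, put
$$Z(\eta)=(\kappa^{-2}\lambda^5,\ \lambda^3\omega),\qquad F(\eta)=\big(\kappa^2\lambda,\ (i\kappa\lambda^2+3\kappa^2\lambda)\omega\big),$$
$$\theta=\frac\kappa{4\lambda^2}+\frac\kappa{16\lambda^3},\qquad\zeta=\zeta(\lambda)=\sqrt{1-\theta^2}-i\theta,\qquad\zeta_+=\zeta(\lambda_+),\qquad\mu=\frac{\lambda_+}\lambda.$$
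Define
$$P(\eta)=\big(Z(\zeta^{-1}\eta),Z(\zeta\eta)\big),\qquad Q(\eta)=\big(Z(\mu\zeta\eta),Z(\zeta^{-1}\eta)\big),$$
$$F_1(\eta)=\lambda\big[Z(\zeta^{-1}\eta)-Z(\mu\zeta^3\eta)\big],\qquad F_2(\eta)=\lambda\big[Z(\zeta^{-1}\eta)-Z(\mu\zeta\zeta_+^2\eta)\big].$$
We prescribe $S0=0$ and, for $|\eta|\ge\lambda_0$,
$$SP=(F_1,\,2F-F_1),\qquad SQ=(2F-F_2,\,F_2).\tag{4.1}$$
With stepsize $1/\lambda$, the first block update sends $P(\eta)$ to $Q(\zeta^2\eta)$. The second sends $Q(\eta)$ to $P(\mu\zeta\zeta_+\eta)$. This gives (ii), and (i) is clear for large $\lambda_0$.

It remains to verify the nonexpansiveness inequality for $T=I-S$ at all pairs of prescribed points. This also shows that the prescription is single-valued. Its graph is semialgebraic, so Lemma 2.3 will complete the proof.

**Step 2: an inequality for $Z$ and $F$.** Let $\eta'=\lambda'\omega'$ be a second parameter, and let $\Delta$ denote differences. Write $\omega\overline{\omega'}=e^{i\phi}$ and $d=|\lambda^2\omega-\lambda'^2\omega'|$. Then
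$$d^2=(\lambda^2-\lambda'^2)^2+2\lambda^2\lambda'^2(1-\cos\phi),$$
so $d\ge\lambda_0|\Delta\eta|$ and $d\ge\lambda\lambda'|\sin\phi|$.

The product $\langle\Delta F,\Delta Z\rangle$ has three parts. The real coordinate contributes
$$(\lambda-\lambda')(\lambda^5-\lambda'^5)\ge\lambda^2\lambda'^2(\lambda-\lambda')^2.$$
The term $3\kappa^2\lambda\omega$ contributes
$$3\kappa^2\big[(\lambda-\lambda')(\lambda^3-\lambda'^3)+\lambda\lambda'(\lambda^2+\lambda'^2)(1-\cos\phi)\big]\ge\tfrac94\kappa^2d^2.$$
The contribution of $i\kappa\lambda^2\omega$ has absolute value
$$\kappa\lambda^2\lambda'^2|\lambda-\lambda'||\sin\phi|\le\lambda^2\lambda'^2(\lambda-\lambda')^2+\tfrac14\kappa^2d^2.$$
Also $\|\Delta F\|\le\kappa d+4\kappa^2|\Delta\eta|$. Hence
$$\langle\Delta F,\Delta Z\rangle\ge2\kappa^2d^2,\qquad\|\Delta F\|^2\le\tfrac32\kappa^2d^2.\tag{4.2}$$

**Step 3: the remaining terms.** At $x=(x_1,x_2)$ equal to $P(\eta)$ or $Q(\eta)$, define $D,y,B$ by
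$$\tfrac12(x_1+x_2)=Z(\eta)+D,\qquad\tfrac12(x_1-x_2)=y,\qquad\tfrac12\big((Tx)_1-(Tx)_2\big)=B.$$
By (4.1), the half-sum of the blocks of $Tx$ is $Z+D-F$. Moreover $B_P=y_P-(F_1-F)$ and $B_Q=y_Q+(F_2-F)$.

Both $\zeta$ and $\zeta_+$ equal $1-i\theta+O(\lambda^{-4})$, and $\mu=1+O(\lambda^{-5})$. It follows that
$$D=O(1),\qquad y_P=(0,i\kappa\eta/4)+O(1),\qquad y_Q=-(0,i\kappa\eta/4)+O(1).$$
The real coordinate of each $F_j$ lies in $[-\kappa^2\lambda,0]$. Its complex coordinate is
$$4i\theta\lambda^4\omega+O(1)=i\kappa\lambda^2\omega+i\kappa\eta/4+O(1).$$
Thus $\|B\|\le\sqrt{13}\,\kappa^2\lambda+O(1)$ on both families. Since $2\sqrt{13}\,\kappa<1/4$, for large $\lambda$ we get
$$\|B_P(\eta)-B_Q(\eta)\|+\|D_P(\eta)-D_Q(\eta)\|\le\tfrac12\|y_P(\eta)-y_Q(\eta)\|.\tag{4.3}$$

On either family, each of $B,D,y$ has the form $(f(\lambda),g(\lambda)\omega)$, where $f,g$ are semialgebraic and $O(\lambda)$. Their derivatives are bounded for large $\lambda$, and $\min(\lambda,\lambda')|\omega-\omega'|\le|\Delta\eta|$. These functions of $\eta$ therefore have a common Lipschitz constant $L$ on $\{|\eta|\ge\lambda_0\}$, and $L$ remains valid when $\lambda_0$ increases. With (4.3), we obtain for any two points of the two families
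$$\|\Delta B\|+\|\Delta D\|\le\tfrac12\|\Delta y\|+3L|\Delta\eta|.\tag{4.4}$$

**Step 4: nonexpansiveness.** By (4.2) and (4.4),
$$\begin{aligned}
\tfrac12\big(\|\Delta x\|^2-\|\Delta(Tx)\|^2\big)
&=2\langle\Delta F,\Delta Z+\Delta D\rangle-\|\Delta F\|^2+\|\Delta y\|^2-\|\Delta B\|^2\\
&\ge2\langle\Delta F,\Delta Z\rangle-2\|\Delta F\|^2+\|\Delta y\|^2-\|\Delta B\|^2-\|\Delta D\|^2\\
&\ge(\kappa^2\lambda_0^2-18L^2)|\Delta\eta|^2.
\end{aligned}$$
This is nonnegative for large $\lambda_0$. If one of the two points is the origin, the first line equals $2\lambda^6+O(\lambda^4)$, which is positive for large $\lambda_0$. ∎

**Theorem 4.2.** *Consider CCA on $\mathbb R^3\times\mathbb R^3$, with the blocks in their natural order.*

(a) *Let $\alpha_k=\min\{1,160k^{-1/5}\}$, or let $\alpha_k=k^{-\tau}$ with rational $\tau\in(0,1/5)$. Then there are a semialgebraic nonexpansive mapping with a fixed point, and a starting point, such that $\|x^k\|\to\infty$ and $\|Sx^k\|\to\infty$.*

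(b) *There is a semialgebraic nonexpansive mapping with a fixed point such that, for every constant stepsize $\alpha\in(0,1]$, some starting point gives $\inf_k\|Sx^k\|>0$.*

*Proof.* (a) For large $k$ we have $\alpha_k=ak^{-\tau}$, where either $(a,\tau)=(160,1/5)$, or $a=1$ and $\tau<1/5$. Put
$$\lambda_k=\frac{4k^\tau}a,\qquad\lambda_+=\big(\lambda^{1/\tau}+(4/a)^{1/\tau}\big)^\tau.$$
The function $\lambda_+$ is semialgebraic, and $(\lambda_k)_+=\lambda_{k+1}$. The positive difference $\lambda_+^5-\lambda^5$ equals $40^{-5}<\kappa^4$ in the first case, and tends to zero in the second.

Take $S$ from Lemma 4.1 and apply CCA to $S/4$. The mapping $I-S/4$ is again nonexpansive. Since $\alpha_k/4=1/\lambda_k$ for large $k$, an orbit with $x^{k_0}=P(\lambda_{k_0})$ and $k_0$ large has the stated properties.

Each $\alpha_kS_i/4$ is a strict contraction, so each $I-\alpha_kS_i/4$ is a bijection. Hence some $x^1$ leads to this $x^{k_0}$.

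(b) Apply Lemma 4.1 with $\lambda_+=\lambda$, use the operator $S/\lambda_0$, and start at $P(\lambda_0/\alpha)$. ∎

The first sequence in Theorem 4.2(a) is nonincreasing, satisfies $(\alpha1)$, and is $p$-summable for every $p>5$. Combining it with Corollary 3.6, we obtain the announced threshold.

**Corollary 4.3.** *For stepsizes in $(0,1]$, the conditions $(\alpha1)$ and $\alpha_k=O(k^{-\tau})$ guarantee convergence of CCA for all semialgebraic nonexpansive mappings with a fixed point if and only if $\tau>1/5$. For this class and nonincreasing stepsizes, the exponent $3$ in Theorem 1.1 can be replaced by every $p<5$ and by no $p>5$.*

**Remark 4.4.** The power $1/4$ in (1.2) cannot be lowered for the whole semialgebraic class. With a smaller power, the proof of Theorem 3.5 would cover $\alpha_k=O(k^{-1/5})$, contrary to Theorem 4.2.

**Remark 4.5.** For semialgebraic mappings, we have not decided the endpoint $p=5$ for nonincreasing stepsizes, nor the range $4\le p\le5$ for arbitrary $p$-summable stepsizes. The mappings of Theorem 4.2 are not constructed as primal-dual operators, so that theorem does not decide the fixed-stepsize conjecture stated for such operators in [6].
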